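# A termwise Lyapunov bound for the concentration of asymptotically normal statistics of fixed order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbb T$ be a statistic of fixed order $d\ge2$ of independent observations, and let its highest Hoeffding component $\sum_{|A|=d}T_A$ have variance 1. We prove that, for every $K\ge1$, the concentration function of $\mathbb T$ at $\lambda$ is at most $c(d,K)(\lambda+\beta+\delta^K)$. Here $\beta=\sum_A\mathbb E|T_A|^3$, and $\delta$ is the root mean square operator norm of the array $(T_A)$, which tends to zero under de Jong's conditions for asymptotic normality. Thus, once $\delta$ is bounded by a fixed positive power of $\beta$, the statistic obeys the bound that would hold for independent terms, whatever its lower order components are. No symmetry and no Cramér condition are assumed. Under the same rate condition, limit theorems for $\mathbb T$ extend to intervals of any length much larger than $\beta$. We give applications to polynomials, sparse incomplete U-statistics and Pearson's statistic with many cells.

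*Key words and phrases:* Concentration function, degenerate U-statistics, de Jong's theorem, Littlewood–Offord problem, local limit theorem.

*A.M.S. classification (2020):* 60E15, 60F05, 62E20.

## 1 Introduction and results

Throughout, $X_1,\dots,X_n$ are independent observations in a measurable space, and their laws may differ. A real statistic has *order at most $d$* if it is a sum of measurable functions of at most $d$ observations each. We fix $d\ge2$ and consider

$$\mathbb T=\mathbb T_d+R,\qquad \mathbb T_d=\sum_{|A|=d}T_A,\qquad 0<s^2:=\operatorname{var}\mathbb T_d<\infty. \tag{1}$$

Here $A$ runs through the $d$-element subsets of $N=\{1,\dots,n\}$. The term $T_A$ is a function of the $X_j$, $j\in A$, whose expectation over any one argument vanishes. The remainder $R$ is any statistic of order at most $d-1$, and need not be integrable. By Hoeffding's decomposition, every square integrable statistic of order exactly $d$ has this form. Our subject is the concentration function

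$$Q(\mathbb T,\lambda):=\sup_x\mathbb P(x\le\mathbb T\le x+\lambda).$$

For a standardized sum of independent terms, $Q$ is at most a constant multiple of $\lambda$ plus the sum of the third absolute moments. Alberink and Bentkus (1999) extended this to arbitrary statistics, at the price of a term that is small only if the linear part dominates. Their wider aim was a theory of asymptotically normal statistics without structural assumptions, in which the bounds are sums of moments rather than maxima. When the linear part dominates, normal approximation is now well understood; see Bentkus, Jing and Zhou (2009) and Jing, Liu, Wang and Zhou (2026).

Many asymptotically normal statistics, however, have no linear part. De Jong (1990) showed that $\mathbb T_d/s$ is asymptotically standard normal as soon as

$$\kappa:=\big|s^{-4}\,\mathbb E\mathbb T_d^4-3\big|+s^{-2}\max_j\sum_{A\ni j}\mathbb ET_A^2$$

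tends to zero. The Berry–Esseen bound of Döbler (2023) gives $Q(\mathbb T_d/s,\lambda)\le\lambda+c\kappa^{1/2}$. Since $\kappa\ge d/n$, this stops at $n^{-1/2}$, although $\mathbb T_d$ may have $\binom nd$ terms. The polynomial Littlewood–Offord inequalities of Meka, Nguyen and Vu (2016), Kwan and Sauermann (2023) and Grebennikov (2026), which assume no normality, stop there too.

Smaller bounds are known for particular structures. Bentkus and Götze (1999) treated symmetric U-statistics of order 2 of i.i.d. samples. Costello (2013) and Kwan, Sah, Sauermann and Sawhney (2023) treated classes of quadratic polynomials, and Sah and Sawhney (2022) treated subgraph counts. For Gaussian polynomials, where no arithmetic obstruction exists, Herry, Malicet and Poly (2024) showed that asymptotic normality of the highest component forces a smooth density. To our knowledge, no general bound has reached the scale of the individual terms $T_A$. We prove such a bound here.

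We state the results first. Section 2 contains their proofs and Section 3 the applications.

For a real array $a=(a_{j_1\dots j_d})$ and $S\subset\{1,\dots,d\}$, let $a_S$ be the matrix with rows indexed by $(j_r)_{r\in S}$ and columns by the other indices. Let $\|a\|_{\rm op}$ be the largest singular value among the $a_S$ with $S$ non-empty and proper. Let $\mathbf T$ be the random array with entry $T_{\{j_1,\dots,j_d\}}$ if the indices are distinct, and 0 otherwise. Put

$$\beta:=s^{-3}\sum_{|A|=d}\mathbb E|T_A|^3,\qquad \delta^2:=s^{-2}\,\mathbb E\|\mathbf T\|_{\rm op}^2 .$$

**Theorem 1.1.** *For every $K\ge1$ there is a constant $c=c(d,K)$ such that every statistic (1) satisfies, for all $\lambda\ge0$,*

$$Q(\mathbb T/s,\lambda)\le c\,(\lambda+\beta+\delta^K). \tag{2}$$

The last term is controlled by de Jong's quantity.

**Proposition 1.2.** *We have $\delta^8\le c(d)\,\kappa$. Hence (2) also holds with $\kappa$ in place of $\delta$.*

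So if $\kappa=O(\beta^\alpha)$ for some $\alpha>0$, however small, then $Q(\mathbb T/s,\lambda)=O(\lambda+\beta)$.

The term $\beta$ has the right order. If $R$ is constant, $\mathbb T$ is integer-valued and the $T_A$ are uniformly bounded, then $\beta=O(1/s)$. For large $s$, Chebyshev's inequality then produces an atom of order at least $1/s$.

The term in $\delta$ cannot be omitted. Take $\mathbb T=\sum_{i\le k}\sum_{j\le l}X_iX'_{ij}$, with all variables independent and uniform on $\{-1,0,1\}$. Then $\beta\to0$ as $l\to\infty$, but $\mathbb P(\mathbb T=0)\ge3^{-k}$.

Note that the order is fixed and that $\mathbb T$ is measured on the scale of its highest component. Theorem 1.1 therefore complements the theorem of Alberink and Bentkus and does not contain it.

We obtain (2) from bounds for the characteristic function $f$ of $\mathbb T/s$. Assume $\beta<\infty$ and write $\gamma:=\beta+\delta^K$.

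**Theorem 1.3.** *For $K,p\ge1$ there is a constant $c=c(d,K,p)$ such that*

$$|f(t)|\le c\,(|t|^{-1}+|t|\gamma)^p\quad\text{for } t\ne0, \tag{3}$$

$$\int_I|f(t)|^{1/2}\,dt\le c\quad\text{for every interval } I \text{ of length } 1/\gamma, \tag{4}$$

$$\int_u^{1/\gamma}|f(t)|\,\frac{dt}t\le c\,(u^{-p}+\gamma)\quad\text{for } 1\le u\le1/\gamma. \tag{5}$$

The integral in (5) is the one for which Cramér's condition is usually invoked in Edgeworth expansions. Down to an error of order $\gamma$, that condition is not needed to estimate it.

Next consider a sequence of statistics (1), with $d$ and $K$ fixed and $\gamma\to0$. Suppose that $\mathbb S=(\mathbb T-\mu)/s$ converges in distribution for some constants $\mu$. By (3), the limit has a continuous density $\rho$. If $\kappa\to0$ and $(R-\mu)/s\to0$ in probability, $\rho$ is the standard normal density.

**Theorem 1.4.** *For such a sequence the following holds.*

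*(a) If $\lambda\to0$ and $\lambda/\gamma\to\infty$, then*
$$\sup_x\big|\lambda^{-1}\mathbb P(x\le\mathbb S\le x+\lambda)-\rho(x)\big|\to0 .$$

*(b) Let $\mathbb T$ be integer-valued, $s\to\infty$ and $\gamma=O(1/s)$. Then*
$$\sup_{k\in\mathbb Z}\big|s\,\mathbb P(\mathbb T=k)-\rho((k-\mu)/s)\big|\to0$$
*if and only if, for all integers $q\ge2$ and $r$ and all real $x$,*
$$\mathbb P(\mathbb T\equiv r \bmod q,\ \mathbb S\le x)\to q^{-1}\int_{-\infty}^x\rho(u)\,du. \tag{6}$$

Several tools in the proofs come from earlier work. The symmetrization is Weyl's, in the form introduced by Götze (1979). The passage from (3) to (4) by a multiplicative inequality is due, for $d=2$, to Bentkus and Götze (1997). Our comparison inequalities are analogues of those of Lovett (2019) for multilinear forms over finite fields. Lowering the order by inserting a few random vectors is also the strategy of Herry, Malicet and Poly (2024).

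The main new difficulty is that the variance may be spread over unboundedly many scales. Selecting one scale in the usual way would put a logarithm in front of $\beta$. We avoid this by measuring arrays on trees with prescribed branching numbers.

We write $e\{x\}=e^{ix}$. For arrays, $\|a\|$, $\|a\|_\infty$ and $\langle a,b\rangle$ are the Euclidean norm, the maximum norm and the inner product. The letter $\varepsilon$, with indices, denotes independent random signs. The letter $c$ denotes constants that depend only on the fixed parameters.

## 2 Proofs of the Theorems

We use the following form of Hölder's inequality several times. It follows by applying the Cauchy–Schwarz inequality to one index after another.

**(H)** A sum of products of absolute entries of several arrays, in which every summation index occurs in at least two factors, is at most the product of the Euclidean norms of the arrays.

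### 2.1 Multilinear forms in compound Poisson vectors

For $r=1,\dots,d$, let $E_r$ be the space of finite formal linear combinations of points of a measurable space. Let $y$ be the multilinear extension to $E_1\times\dots\times E_d$ of a measurable function of $d$ points. For a finite measure $\nu$ on $E_r$ and a measurable linear functional $\ell$, put

$$V_\nu(\ell):=\int(1-\cos\ell(x))\,\nu(dx).$$

Let $Z_1,\dots,Z_d$ be independent, where $Z_r$ is the sum, with random signs, of the points of a Poisson process of intensity $\nu_r$. Integrating over $Z_r$ first, we get

$$\Psi(y;\nu_1,\dots,\nu_d):=\mathbb E\,e\{y(Z_1,\dots,Z_d)\}=\mathbb E\exp\{-V_{\nu_r}(\ell_r)\}, \tag{7}$$

where $\ell_r$ is $y$ with the other $d-1$ vectors inserted. In particular $0\le\Psi\le1$.

The next lemma lets us choose a typical outcome without paying for the probability of atypical ones.

**Lemma 2.1.** *(i) Replacing $\nu_r$ by a measure $\nu_r'$ with $V_{\nu'_r}\le V_{\nu_r}$ does not decrease $\Psi$.*

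*(ii) Let $\nu_r'$ be random, with $\mathbb EV_{\nu_r'}\le V_{\nu_r}$, and let $\mathbb P(G)\ge\frac12$. For some outcome in $G$, replacing $\nu_r$ by $\nu_r'/2$ does not decrease $\Psi$.*

*(iii) Let $\nu_1',\dots,\nu'_d$ be as in (ii) and arise from $d$ independent experiments. Let $G$ be an event determined by these experiments, with $\mathbb P(G)>1-2^{-d}$. For some outcome in $G$, replacing every $\nu_r$ by $\nu_r'/2$ does not decrease $\Psi$.*

*Proof of Lemma 2.1.* Part (i) is clear from (7). For (ii), Jensen's inequality gives

$$\exp\{-V_{\nu_r}(\ell)\}\le\exp\{-\tfrac12\mathbb E(V_{\nu_r'}(\ell)\mid G)\}\le\mathbb E\big(\exp\{-V_{\nu_r'/2}(\ell)\}\mid G\big).$$

Now use (7) and Fubini's theorem.

For (iii), apply (ii) to $r=1,\dots,d$ in turn. At each step use the outcomes that at most double the conditional probability of the complement of $G$. By Markov's inequality they have probability at least $\frac12$. After $d$ steps the conditional probability is less than 1, hence it is 0. □

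We shall check the hypotheses with the elementary inequalities

$$1-\cos(x+x')\le2(1-\cos x)+2(1-\cos x'),\qquad \mathbb E\Big(1-\cos\sum_l\varepsilon_lx_l\Big)\le\sum_l(1-\cos x_l). \tag{8}$$

Let $N_1,\dots,N_d$ be disjoint finite sets, and let $\omega_j$ be independent random elements. A *kernel array* is a random array

$$Y=\big(y_{\mathbf j}(\omega_{j_1},\dots,\omega_{j_d})\big),\qquad \mathbf j\in N_1\times\dots\times N_d .$$

It defines a form $y$ on combinations of the points $(j,\omega)$. Let $\nu_r$ be the sum over $j\in N_r$ of the laws of $(j,\omega_j)$, and put

$$\Psi_u(Y):=\Psi(y;u\nu_1,\dots,u\nu_d).$$

This is non-increasing in $u$. For a non-random array $a$, the measure $\nu_r$ is counting measure on the coordinate vectors $e_j$, and we write $\psi(a):=\Psi_{1/8}(a)$.

The central estimate, proved in Sections 2.3 and 2.4, is the following.

**Proposition 2.2.** *Let $d\ge2$, $0<\alpha\le1$ and $p\ge1$. Let $Y$ be a kernel array with $t^2:=\mathbb E\|Y\|^2$, $0<t<\infty$, and*

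$$\mathbb E\|Y\|_{\rm op}^2\le t^{2-2\alpha},\qquad \sum_{\mathbf j}\mathbb E|Y_{\mathbf j}|^3\le\theta t^2 .$$

*Then $\Psi_{1/2}(Y)\le c(d,\alpha,p)\,(\theta+1/t)^p$.*

### 2.2 Proof of Theorems 1.1 and 1.3

Assign the indices independently and uniformly to $d$ classes. A set $A$ meets all classes with probability $d!/d^d$. So there is a partition $N=N_1\cup\dots\cup N_d$ for which these sets carry at least this fraction of $s^2$.

Let $\overline X$ be an independent copy of the sample, and put $\omega_j=(X_j,\overline X_j)$. For $\mathbf j\in N_1\times\dots\times N_d$, let $Y_{\mathbf j}$ be the *$d$-fold difference* of $T_{\{j_1,\dots,j_d\}}$. This is the alternating sum of its $2^d$ values when each $X_{j_r}$ is either kept or replaced by $\overline X_{j_r}$. These values are orthogonal, and each choice gives a subarray of a copy of $\mathbf T$. Hence

$$s^2/c\le\mathbb E\|Y\|^2\le cs^2,\qquad \mathbb E\|Y\|_{\rm op}^2\le c\,\delta^2s^2,\qquad \sum_{\mathbf j}\mathbb E|Y_{\mathbf j}|^3\le c\,\beta s^3. \tag{9}$$

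Apply the Cauchy–Schwarz inequality once for each class. Every term of $\mathbb T$ that misses a class cancels, and this includes all of $R$. We obtain

$$|\mathbb E\,e\{t\mathbb T\}|^{2^d}\le\mathbb E\,e\Big\{t\sum_{\mathbf j}Y_{\mathbf j}\Big\}\le\Psi_1(tY). \tag{10}$$

To see the second inequality, write $\sum Y_{\mathbf j}=y(\zeta_1,\dots,\zeta_d)$ with $\zeta_r=\sum_{j\in N_r}(j,\omega_j)$. Whatever the other arguments are, $ty$ acts on $\zeta_r$ as $\ell(\zeta_r)=\sum_j(l_j(X_j)-l_j(\overline X_j))$ for some functions $l_j$. With $\chi_j=\mathbb E\,e\{l_j(X_j)\}$,

$$\mathbb E\,e\{\ell(\zeta_r)\}=\prod_j|\chi_j|^2\le\exp\Big\{-\sum_j(1-|\chi_j|^2)\Big\}=\exp\{-V_{\nu_r}(\ell)\}.$$

So the $\zeta_r$ may be replaced by the $Z_r$, one at a time.

For the rest of this subsection let $s=1$. For every $p\ge1$ we have

$$\Psi_{1/2}(tY)\le c\,(|t|^{-1}+|t|\gamma)^p. \tag{11}$$

This is trivial unless $|t|$ is large and $|t|\gamma\le1$. In that case $\delta\le|t|^{-1/K}$, and (11) follows from (9) and Proposition 2.2 with $\alpha=1/(2K)$. Together with (10), this proves (3).

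Next we show that

$$\Psi_1(tY)\,\Psi_1(t'Y)\le\Psi_{1/2}((t-t')Y). \tag{12}$$

The left side is the value of $\Psi$ for the form $ty\oplus(-t'y)$ on the spaces $E_r\oplus E_r$, with a copy of $\nu_r$ on each summand. By (8) and Lemma 2.1(i), we may replace this measure by the image of $\nu_r/2$ under $x\mapsto(x,x)$. That gives the right side.

Let $0<v\le1$, and suppose that $|f|^{1/2}\ge v$ at both $t$ and $t'$. Use (10)–(12) with $p=2^{d+4}$. With $b=cv^{-1/4}\ge1$, we find that

$$|t-t'|\le b\qquad\text{or}\qquad|t-t'|\ge1/(b\gamma).$$

Cut $I$ into at most $2b$ intervals shorter than $1/(b\gamma)$. In each of them the set $\{|f|^{1/2}\ge v\}$ has diameter at most $b$. Its measure in $I$ is therefore at most $cv^{-1/2}$. Integration over $v$ proves (4).

By (4), and (3) with exponent $2p$, an interval $[x,2x]$ with $x\le1/\gamma$ contributes at most $cx^{-1}(x^{-1}+x\gamma)^p$ to the integral in (5). We may assume $p\ge2$. Summing over $x=u,2u,4u,\dots$ proves (5).

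Finally, Esseen's inequality (Petrov (1995), Lemma 1.16) gives

$$Q(\mathbb T,\lambda)\le3\max\{\lambda,\gamma\}\int_0^{1/\gamma}|f(t)|\,dt,$$

so Theorem 1.1 follows from (4). □

### 2.3 Trees and regular arrays

Let $\mathbf m=(m_1,\dots,m_d)$ have real entries $m_r\ge1$, and put $|\mathbf m|=m_1\cdots m_d$. A set of multi-indices is an *$\mathbf m$-tree* if, for each $r$, every initial segment $(j_1,\dots,j_{r-1})$ is continued in the set by at most $m_r$ values $j_r$. Such a set has at most $|\mathbf m|$ elements. A union of $L$ such sets is an $L\mathbf m$-tree.

Let $\|a\|_{\mathbf m}$ be the largest Euclidean norm of a restriction of $a$ to an $\mathbf m$-tree. Write $\mathbf m'=(m_2,\dots,m_d)$, and let $a_j$ be the slice of $a$ with first index $j$. Then

$$\|a\|_{\mathbf m}^2=\max_{|J|\le m_1}\sum_{j\in J}\|a_j\|^2_{\mathbf m'}. \tag{13}$$

For a set $S$ of directions, let $\mathcal U_S(\mathbf m)$ consist of the arrays in these directions that have norm at most 1 and are supported by an $(m_r)_{r\in S}$-tree. Put $\mathcal U_\emptyset(\mathbf m)=\{1\}$. For $d\ge2$ define

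$$[a]_{\mathbf m}:=\max\big\{|\langle a,u\otimes v\rangle|:\ S\text{ non-empty and proper},\ u\in\mathcal U_S(\mathbf m),\ v\in\mathcal U_{S^c}(\mathbf m)\big\}.$$

Thus $[a]_{\mathbf m}\le\|a\|_{\rm op}$. For $d=1$ put $[a]_{\mathbf m}=\|a\|_\infty$. Both $\|\cdot\|_{\mathbf m}$ and $[\,\cdot\,]_{\mathbf m}$ are norms and increase with $\mathbf m$. Since $u\otimes v$ is supported by an $\mathbf m$-tree,

$$\|a\|_\infty\le[a]_{\mathbf m}\le\|a\|_{\mathbf m}.$$

Call $a$ *$(\Lambda,C)$-regular* if there are $\mathbf m$ and $w\ge\Lambda$ such that

- (R1) $\big\|a\,I\{|a|\le1/\Lambda\}\big\|_{\mathbf m}\ge w$ and $|\mathbf m|\le\Lambda^Cw^2$;
- (R2) $\|a\|_{\Lambda\mathbf m}\le w\log^C\Lambda$;
- (R3) $[a]_{\Lambda\mathbf m}\le w/\Lambda$.

The truncation in (R1) is entrywise. No upper bound on $\|a\|$ is required.

To pass (R3) on to random sums of slices we need a lemma in the spirit of Chevet's inequality and of Latała (2006).

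**Lemma 2.3.** *Let $B_1,\dots,B_L$ be i.i.d. random matrices with finitely many values, such that $\|B_1\|\le1$ and $-B_1$ has the law of $B_1$. Put $H=L^{-1/2}\sum B_l$. Let $\mathcal U$ and $\mathcal V$ be compact sets of vectors of norm at most 1, with*

$$\max_{u\in\mathcal U}\mathbb E\max_{v\in\mathcal V}(u^\top Hv)^2\le1/L,\qquad \max_{v\in\mathcal V}\mathbb E\max_{u\in\mathcal U}(u^\top Hv)^2\le1/L .$$

*Then $\mathbb E\max_{u\in\mathcal U,v\in\mathcal V}|u^\top Hv|\le7L^{-1/16}$.*

*Proof of Lemma 2.3.* Let $(u,v)$ be a random maximizing pair. Let $P$ and $P'$ be the spectral projections of $\mathbb Euu^\top$ and $\mathbb Evv^\top$ for the eigenvalues above $\eta=L^{-3/8}$. Take copies $\bar u$ of $u$ and $\bar v$ of $v$, independent of each other and of $H$. Since $P\le\eta^{-1}\mathbb E\bar u\bar u^\top$, and similarly for $P'$, the hypothesis gives

$$\mathbb E\|PHv\|^2\le\frac{\mathbb E(\bar u^\top Hv)^2}\eta\le\frac1{\eta L},\qquad \mathbb E\|P'H^\top u\|^2\le\frac1{\eta L},\qquad \mathbb E\|PHP'\|^2\le\frac1{\eta^2L}.$$

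With $u_0=u-Pu$ and $v_0=v-P'v$, it follows that $\mathbb E|u^\top Hv-u_0^\top Hv_0|\le3L^{-1/8}$.

Let $\Pi$ and $\Pi'$ be the spectral projections of $\mathbb EHH^\top$ and $\mathbb EH^\top H$ for the eigenvalues above $L^{-1/4}$. Their ranks are at most $L^{1/4}$, because $\mathbb E\|H\|^2\le1$. The eigenvalues of $\mathbb Eu_0u_0^\top$ are at most $\eta$, so $\mathbb E\|\Pi u_0\|^2\le L^{-1/8}$. The same holds for $\Pi'v_0$. With $H_0=(1-\Pi)H(1-\Pi')$ we get

$$\mathbb E|u_0^\top Hv_0|\le2L^{-1/16}+\mathbb E\|H_0\|_{\rm op}.$$

Expand $\mathbb E\operatorname{tr}(H_0H_0^\top)^2$ in the $L$ summands. The terms with four equal indices contribute at most $1/L$. Each of the three pairings contributes at most

$$\max\{\|\mathbb EH_0H_0^\top\|^2,\|\mathbb EH_0^\top H_0\|^2\}\le L^{-1/4},$$

where for the crossing pairing we use $\operatorname{tr}M^2\le\|M\|^2$. Hence $\mathbb E\|H_0\|_{\rm op}\le2L^{-1/16}$. □

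**Lemma 2.4.** *Let $d,C,p\ge1$. If $a$ is a $(\Lambda,C)$-regular array of order $d$ and $\Lambda\ge\Lambda_0(d,C,p)$, then $\psi(a)\le\Lambda^{-p}$.*

*Proof of Lemma 2.4.* For $d=1$, (R1) gives

$$\psi(a)=\exp\Big\{-\tfrac18\sum_j(1-\cos a_j)\Big\}\le e^{-\Lambda^2/24}.$$

Let $d\ge2$, and assume the lemma for order $d-1$. We take $p$ to be an integer and $\Lambda$ to be large. Write $x\lesssim x'$ if $x\le x'\log^c\Lambda$ with $c=c(d,C,p)$.

*Step 1: comparable slices.* By (R1), $a$ has a restriction $\varphi$ to an $\mathbf m$-tree with $\|\varphi\|\ge w$ and $\|\varphi\|_\infty\le1/\Lambda$. At most $m_1$ slices $\varphi_j$ are non-zero, and

$$\|\varphi_j\|^2\le|\mathbf m'|\le\Lambda^Cw^2/m_1 .$$

Discard the slices with $\|\varphi_j\|^2<w^2/(4m_1)$, and those with $\|a_j\|_{\Lambda\mathbf m'}>2\|\varphi_j\|\log^C\Lambda$. Each group contributes at most $w^2/4$ to $\|\varphi\|^2$, the second by (13) and (R2).

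The remaining norms $\|\varphi_j\|$ fall into $O(\log\Lambda)$ dyadic classes. So there are a set $J$, $|J|\le m_1$, and a number $\sigma$ such that for $j\in J$

$$\sigma\le\|\varphi_j\|\le2\sigma,\qquad \|a_j\|_{\Lambda\mathbf m'}\lesssim\sigma,\qquad w^2\lesssim|J|\sigma^2,\qquad |\mathbf m'|\le4\Lambda^C\sigma^2. \tag{14}$$

Testing (R3) with $e_j\otimes\varphi_j/\|\varphi_j\|$ gives $\sigma\le w/\Lambda$. Since also $w\ge\Lambda$,

$$|J|\gtrsim\Lambda^2\max\{1,\sigma^{-2}\}. \tag{15}$$

Split $\{2,\dots,d\}$ into $S\ne\emptyset$ and a possibly empty set $S'$. For each fixed $u\in\mathcal U_S(\Lambda\mathbf m)$,

$$\frac1{|J|}\sum_{j\in J}\ \max_{v\in\mathcal U_{S'}(\Lambda\mathbf m)}\langle a_j,u\otimes v\rangle^2\le\frac{[a]^2_{\Lambda\mathbf m}}{|J|}\lesssim\frac{\sigma^2}{\Lambda^2}. \tag{16}$$

Indeed, if the $v_j$ are maximizers and $\sum_{j\in J}x_j^2=1$, then the array with slices $x_jv_j$ belongs to $\mathcal U_{\{1\}\cup S'}(\Lambda\mathbf m)$.

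*Step 2: a random sum of slices.* Put $L=\lceil\Lambda^{1/10}\rceil$, $\sigma_1=\sigma\sqrt L$ and $\mathbf q=L^2\mathbf m'$. Choose $j_1,\dots,j_L$ independently and uniformly from $J$, and set

$$\xi=\sum_l\varepsilon_le_{j_l},\qquad h=\sum_l\varepsilon_la_{j_l},\qquad \Phi=\sum_l\varepsilon_l\varphi_{j_l}.$$

The array $\Phi$ is supported by an $L\mathbf m'$-tree. It satisfies $\|\Phi\|_\infty\le L/\Lambda$ and $\mathbb E\|\Phi\|^2\le4\sigma_1^2$. We claim that

$$\mathbb E\|h\|_{\mathbf q}\lesssim\sigma_1,\qquad \mathbb E[h]_{\mathbf q}\lesssim\sigma_1L^{-1/16}. \tag{17}$$

For each $j\in J$, choose $L^2$ successive $\mathbf q$-trees, each carrying as much as possible of what is left of $a_j$. Let $\tilde a_j$ be the restriction of $a_j$ to their union, which is a $\Lambda\mathbf m'$-tree. The successive pieces have non-increasing norms. Hence

$$\|\tilde a_j\|\lesssim\sigma,\qquad \|a_j-\tilde a_j\|_{\mathbf q}\le\|\tilde a_j\|/L .$$

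For $\tilde h=\sum\varepsilon_l\tilde a_{j_l}$ we get $\|h-\tilde h\|_{\mathbf q}\lesssim\sigma$ and $\mathbb E\|\tilde h\|^2\lesssim\sigma_1^2$. This proves the first part of (17).

For the second part let $d\ge3$, and split $\{2,\dots,d\}$ into non-empty sets $S$ and $S'$. For fixed $u\in\mathcal U_S(\mathbf q)$, (16) and the triangle inequality give

$$\mathbb E\max_{v\in\mathcal U_{S'}(\mathbf q)}\langle\tilde h,u\otimes v\rangle^2\lesssim\sigma^2+L^2\sigma^2/\Lambda^2\lesssim\sigma_1^2/L .$$

The same holds with $S$ and $S'$ exchanged. Apply Lemma 2.3 to the matrices $\varepsilon_l(\tilde a_{j_l})_S/(\sigma\log^c\Lambda)$, and sum over $S$. For $d=2$, regard vectors as diagonal matrices and let $\mathcal U=\mathcal V$ be the set of coordinate vectors. The same argument then applies, by (16) with $S'=\emptyset$. This proves (17).

*Step 3: selection.* Put $k=1000(p+1)$, and take $k$ independent copies $(\xi_i,h_i,\Phi_i)$ of $(\xi,h,\Phi)$. The diagonal terms of $\langle h_i,\Phi_i\rangle$ add up to at least $\sigma_1^2$. Every other term of $\langle h_i,\Phi_{i'}\rangle$ involves two independent indices, so by (16) its expected modulus is $\lesssim\sigma^2/\Lambda$. By Markov's inequality, with probability at least $\frac12$ we have for all $i\ne i'$

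$$\begin{gathered}\|h_i\|_{\mathbf q}+\|\Phi_i\|\lesssim\sigma_1,\qquad [h_i]_{\mathbf q}\lesssim\sigma_1L^{-1/16},\\ \langle h_i,\Phi_i\rangle\ge\sigma_1^2/2,\qquad |\langle h_i,\Phi_{i'}\rangle|\le\sigma_1^2/(4k).\end{gathered} \tag{18}$$

Put $\Lambda_1=\Lambda^{1/1000}$ and $U=\Lambda_1^3\max\{1,1/\sigma_1\}$. Let $\nu'$ put mass $2U^2$ at each $\xi_i$. By (8) and (15),

$$\mathbb EV_{\nu'}(\ell)\le\frac{2kLU^2}{|J|}\sum_{j\in J}(1-\cos\ell(e_j))\le\frac18\sum_j(1-\cos\ell(e_j)).$$

By Lemma 2.1(ii), we can fix an outcome satisfying (18) for which

$$\psi(a)\le\mathbb E\,\psi(z_1h_1+\dots+z_kh_k). \tag{19}$$

Here the $z_i$ are independent integer-valued variables with characteristic function $\exp\{-U^2(1-\cos x)\}$. Their atoms are at most $1/U$, by Fourier inversion, and $\mathbb Ee^{\pm z_i/U}\le e$. Hence $|z|:=\max|z_i|$ satisfies

$$U/\Lambda_1\le|z|\le U\Lambda_1 \tag{20}$$

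except with probability at most $(3/\Lambda_1)^k+2ke^{1-\Lambda_1}$.

*Step 4: the new array is regular.* Fix $z$ satisfying (20), and put

$$g=\sum_iz_ih_i,\qquad g^\circ=g\,I\{|g|\le1/\Lambda_1\}.$$

Choose $i$ with $|z_i|=|z|$. By (18),

$$\|g\|_{\mathbf q}\lesssim|z|\sigma_1,\qquad [g]_{\mathbf q}\lesssim|z|\sigma_1\Lambda_1^{-6},\qquad |\langle g,\Phi_i\rangle|\ge|z|\sigma_1^2/4. \tag{21}$$

If $\sigma_1<1$, then $|z|\sigma_1\le\Lambda_1^4$. Thus $\|g\|_\infty\lesssim\Lambda_1^{-2}$ and $g^\circ=g$. If $\sigma_1\ge1$, then $|z|\le\Lambda_1^4$, and

$$|\langle g-g^\circ,\Phi_i\rangle|\le\|\Phi_i\|_\infty\,\Lambda_1\|g\|_{\mathbf q}^2\lesssim|z|\sigma_1^2\,L\Lambda_1^5/\Lambda .$$

In both cases $|\langle g^\circ,\Phi_i\rangle|\ge|z|\sigma_1^2/8$. Therefore

$$w_1:=\|g^\circ\|_{L\mathbf m'}\gtrsim|z|\sigma_1\ge\Lambda_1^2\max\{1,\sigma_1\}.$$

Now (14), (21) and $\Lambda_1L\le L^2$ show that $g$ is $(\Lambda_1,C_1)$-regular for some $C_1=C_1(d,C,p)$, with $L\mathbf m'$ and $w_1$ in place of $\mathbf m$ and $w$. By the induction hypothesis, $\psi(g)\le\Lambda_1^{-k}$. Since $\Lambda_1^k=\Lambda^{p+1}$, inequality (19) gives $\psi(a)\le\Lambda^{-p}$. □

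### 2.4 Proof of Proposition 2.2

Replace $\theta$ by $\theta+1/t$. We may assume that $\theta$ is small, and then $t$ is large.

*Step 1: a non-random array.* Deleting the slice $Y_j$ that involves $\omega_j$ lowers $\|Y\|$ by at most $\|Y_j\|^2/\|Y\|$. Also $\|Y_j\|\le\|Y\|_{\rm op}$ and $\sum_j\|Y_j\|^2=d\|Y\|^2$, where $j$ runs through all $d$ classes. The Efron–Stein inequality thus gives $\operatorname{var}\|Y\|\le d\,t^{2-2\alpha}$. So, with probability greater than $1-2^{-d}$, the outcome $a$ of $Y$ satisfies

$$t/2\le\|a\|\le2t,\qquad \|a\|_{\rm op}\le ct^{1-\alpha},\qquad \sum|a_{\mathbf j}|^3\le c\theta t^2 .$$

Apply Lemma 2.1(iii) to the measures with mass $\frac12$ at each $(j,\omega_j)$. It gives such an outcome with $\Psi_{1/2}(Y)\le\Psi_{1/4}(a)$.

*Step 2: an array of polynomial size.* Put $M=\lceil t^4\rceil$. In each direction $r$, distribute the indices independently and uniformly over $M$ cells. Let $\xi_{r,i}$ be the sum, with random signs, of the coordinate vectors in cell $i$. Set

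$$b_{i_1\dots i_d}=a(\xi_{1,i_1},\dots,\xi_{d,i_d}).$$

Then $\mathbb E\|b\|^2=\|a\|^2$. For every $S$, including $S=\emptyset$, we have

$$\mathbb E\operatorname{tr}(b_Sb_S^\top)^2\le\operatorname{tr}(a_Sa_S^\top)^2+3^d\|a\|^4/M. \tag{22}$$

To see this, expand the left side in products of four entries of $a$. In each direction the trace prescribes a pairing of the four indices. The expected weight of that direction is 1 if the indices agree within both pairs. It is $1/M$ if they agree only according to another pairing, and 0 otherwise. The terms of weight 1 give $\operatorname{tr}(a_Sa_S^\top)^2$, and (H) bounds the rest.

For $S=\emptyset$, (22) bounds the variance of $\|b\|^2$ by $c$. For non-empty proper $S$, its right side is at most $ct^{4-2\alpha}$.

Two different entries of $a$ contribute to the same entry of $b$ with probability at most $1/M$. Khinchin's inequality for sign polynomials of degree $d$, followed by Jensen's inequality, therefore gives

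$$\mathbb E\sum_{\mathbf i}|b_{\mathbf i}|^3\le c\sum_{\mathbf j}a_{\mathbf j}^2\big(a_{\mathbf j}^2+\|a\|^2/M\big)^{1/2}\le c\theta t^2 .$$

By (8), Lemma 2.1(iii) applies to the measures with mass $\frac14$ at each $\xi_{r,i}$. We obtain an array $b$ on $\{1,\dots,M\}^d$ with $\Psi_{1/4}(a)\le\psi(b)$ and

$$t/4\le\|b\|\le4t,\qquad \|b\|_{\rm op}\le ct^{1-\alpha/2},\qquad \sum|b_{\mathbf i}|^3\le c\theta t^2. \tag{23}$$

*Step 3: rearrangement.* We use the iterated decreasing rearrangement $b^*$; cf. Blozinski (1981). For a vector, $b^*(k)$ is its $k$-th largest absolute entry. In general, $b^*(k_1,\mathbf k')$ is the $k_1$-th largest of the numbers $(b_j)^*(\mathbf k')$, $1\le j\le M$. Induction on $d$, with (13) for the last statement, shows the following.

- The entries of $b^*$ are a permutation of those of $|b|$.
- There is a $\mathbf k$-tree with exactly $|\mathbf k|$ elements on which $|b|\ge b^*(\mathbf k)$.
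- $\|b\|_{\mathbf m}^2\le\sum_{\mathbf z\le\mathbf m}b^*(\mathbf z)^2$, where the order is coordinatewise.

By (23), for a suitable $c$, the entries with modulus in $(M^{-d/2},c\theta]$ carry at least half of $\|b\|^2$. So there is a number $\tau=2^{-i}\in[t^{-3d},c\theta]$ for which those in $(\tau,2\tau]$ carry at least $\|b\|^2/(4i^2)$. Put

$$\Lambda=\tau^{-\alpha/(12d)}\le t^{\alpha/4},\qquad \mathcal K=\{\mathbf k:\tau<b^*(\mathbf k)\le2\tau\}.$$

We use $\lesssim$ as before, now with exponents depending on $d$ and $\alpha$. Then $t^2\lesssim|\mathcal K|\tau^2$. We claim that

$$\sum_{\mathbf k\in\mathcal K}\frac{\|b\|^2_{\Lambda\mathbf k}}{|\mathbf k|}\le\sum_{\mathbf k\in\mathcal K}\ \sum_{\mathbf z\le\Lambda\mathbf k}\frac{b^*(\mathbf z)^2}{|\mathbf k|}\lesssim|\mathcal K|\tau^2. \tag{24}$$

First consider the pairs with $b^*(\mathbf z)^2\le\tau^2\Lambda^{-d}(|\mathbf k|/|\mathbf z|)^{1/2}$. Since $\sum_{\mathbf z\le\Lambda\mathbf k}|\mathbf z|^{-1/2}\le2^d|\Lambda\mathbf k|^{1/2}$, they contribute at most $2^d|\mathcal K|\tau^2$.

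For the remaining pairs, fix $\mathbf z$. We have $k_r\ge z_r/\Lambda$ for all $r$, and $|\mathbf k|<|\mathbf z|\Lambda^{2d}(b^*(\mathbf z)/\tau)^4$. So each $k_r$ lies in an interval whose endpoints have ratio at most $\Lambda^{3d}(b^*(\mathbf z)/\tau)^4$. The sum of $1/|\mathbf k|$ over these $\mathbf k$ is at most

$$c\big(\log\Lambda+\log(1+b^*(\mathbf z))\big)^d\lesssim1+b^*(\mathbf z).$$

These pairs thus contribute $\lesssim\|b\|^2+\sum|b_{\mathbf i}|^3\le ct^2$. This proves (24).

*Step 4: choice of the branching numbers.* By (24), at least three quarters of the $\mathbf k\in\mathcal K$ satisfy $\|b\|_{\Lambda\mathbf k}^2\lesssim|\mathbf k|\tau^2$. Since $\sum_{\mathbf k}1/|\mathbf k|\le(1+\log M)^d$, at least half satisfy $|\mathbf k|\ge\frac12|\mathcal K|(1+\log M)^{-d}$. Choose $\mathbf m\in\mathcal K$ with both properties, and put $w^2=|\mathbf m|\tau^2/2$.

Then (R2) holds for some $C=C(d,\alpha)$. Also $w\ge t/\log^ct$, so $w\ge\Lambda$, and (R3) follows from (23).

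For (R1), take an $\mathbf m$-tree with $|\mathbf m|$ elements on which $|b|>\tau$. By (R2), the number of its elements with $|b|>1/\Lambda$ is $\lesssim\Lambda^2\tau^2|\mathbf m|$, and hence at most $|\mathbf m|/2$. The other elements carry a norm of at least $w$. Finally, $|\mathbf m|=2w^2/\tau^2\le\Lambda^Cw^2$.

So $b$ is $(\Lambda,C)$-regular with $\Lambda\ge(c\theta)^{-\alpha/(12d)}$. Lemma 2.4 completes the proof. □

### 2.5 Proof of Proposition 1.2

Let $s=1$. Since $\delta^2\le d!$, we may assume $\kappa\le1$. Put $W=\sum_AT_A^2$ and $W_j=\sum_{A\ni j}T_A^2$.

Let $F=\sum F_A$ be any subsum of $\mathbb T_d$. Evaluate it at the sample $X^\varepsilon$ that uses $X_j$ if $\varepsilon_j=1$ and $\overline X_j$ otherwise. The coefficient of $\prod_{j\in A}\varepsilon_j$ is $2^{-d}$ times the $d$-fold difference of $F_A$. Given $X$, that difference has expectation $F_A$. Parseval's identity and Jensen's inequality give

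$$\mathbb E\Big(\sum F_A^2\Big)^2\le16^d\,\mathbb EF^4 .$$

Lemma 2.12 of Döbler and Peccati (2017) gives $\sum_j\mathbb E(\mathbb T_d-\mathbb T_d^{(j)})^4\le c\kappa$, where in $\mathbb T_d^{(j)}$ the observation $X_j$ is replaced by $\overline X_j$. Given $X$, this difference has expectation $\sum_{A\ni j}T_A$. Consequently

$$\mathbb EW^2\le c,\qquad \sum_j\mathbb EW_j^2\le c\kappa .$$

Let $G=\sum_AT_A\prod_{j\in A}\eta_j$, where the $\eta_j$ are standard normal and independent of each other and of $X$. Expand $\mathbb EG^4-\mathbb E\mathbb T_d^4$ over quadruples of sets. A quadruple contributes only if each of its indices lies in at least two of the sets and some index $j$ lies in at least three. Fix $j$ and apply (H) to each pattern of coincidences. This gives

$$|\mathbb EG^4-\mathbb E\mathbb T_d^4|\le c\,\mathbb E\sum_jW_j^{3/2}W^{1/2}\le c\,\mathbb E\,W\Big(\sum_jW_j^2\Big)^{1/2}\le c\kappa^{1/2}.$$

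Given $X$, the variable $G$ is a Wiener–Itô integral with kernel $\mathbf T/d!$ and variance $W$. The fourth moment formula of Nualart and Peccati (2005) implies

$$\operatorname{tr}(\mathbf T_S\mathbf T_S^\top)^2\le c\,\big(\mathbb E(G^4\mid X)-3W^2\big)$$

for non-empty proper $S$. As $\mathbb EW^2\ge1$, we conclude that $\delta^4\le c(\mathbb EG^4-3)\le c\kappa^{1/2}$. □

### 2.6 Proof of Theorem 1.4

(a) We follow the classical argument for sums; cf. Stone (1965). Let $g$ be a continuous integrable function whose Fourier transform $\hat g$ vanishes outside $[-B,B]$. Then

$$\lambda^{-1}\,\mathbb E\,g\Big(\frac{\mathbb S-x}\lambda\Big)=\frac1{2\pi}\int_{|t|\le B/\lambda}\hat g(\lambda t)\,\mathbb E\,e\{t(\mathbb S-x)\}\,dt .$$

Eventually $B/\lambda\le1/\gamma$. By (3) and (4), the range $|t|\ge u$ then contributes at most $c\|\hat g\|_\infty(1/u+B\gamma/\lambda)$. Pass to the limit along the sequence, and then let $u\to\infty$. The left side tends to $\rho(x)\int g$, uniformly in $x$.

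The indicator of $[0,1]$ lies between two such functions $g$ with integrals arbitrarily close to 1, for example those of Beurling and Selberg. This proves (a).

(b) Condition (6) is necessary, by tightness and approximation with Riemann sums. For sufficiency put $F(\vartheta)=\mathbb E\,e\{\vartheta\mathbb T\}$. We first prove the following claim.

*For each $\eta>0$ there are $q_0$ and $B$ such that, eventually, $|F(\vartheta)|\ge\eta$ implies $|\vartheta-2\pi l/q|\le B/s$ for some integers $l$ and $1\le q\le q_0$.*

Dirichlet's theorem gives $q\le q_0$ and $l$ such that $\vartheta'=q\vartheta-2\pi l$ satisfies $|\vartheta'|\le2\pi/q_0$. We may assume $\vartheta'\ne0$.

The entries of the array $Y$ in Section 2.2 are $d$-fold differences of $\mathbb T$, so they are integers. Multiply the slices of $Y$ in the first direction by independent Bernoulli variables with mean $q^{-2}$, and call the resulting kernel array $Y'$. Since $1-\cos qx\le q^2(1-\cos x)$, relations (7) and (10) give

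$$\eta^{2^d}\le\Psi_1(\vartheta Y)\le\Psi_1(q\vartheta Y')=\Psi_1(\vartheta'Y').$$

By (9), $t^2:=\mathbb E\|\vartheta'Y'\|^2$ has the order of $(\vartheta's/q)^2$, so $t\le cs$. Using $\gamma=O(1/s)$, we also have

$$\sum_{\mathbf j}\mathbb E|\vartheta'Y'_{\mathbf j}|^3\le ct^2/q_0,\qquad \mathbb E\|\vartheta'Y'\|_{\rm op}^2\le cq_0^2t^2s^{-2/K}\le t^{2-1/K},$$

the last inequality for large $s$. Proposition 2.2 yields $\eta^{2^d}\le c(1/q_0+1/t)$, with $c$ independent of $q_0$. For large $q_0$ this bounds $t$, and hence $s|\vartheta'|$. The claim follows.

Now use the inversion formula

$$s\,\mathbb P(\mathbb T=k)=\frac s{2\pi}\int_{-\pi}^\pi F(\vartheta)\,e\{-k\vartheta\}\,d\vartheta .$$

By (4), $s\int_{-\pi}^\pi|F|^{1/2}\le c$. So the points outside the intervals of the claim contribute at most $c\sqrt\eta$.

If $l/q$ is not an integer, (6) implies $F(2\pi l/q+x/s)\to0$ for each fixed $x$. The corresponding intervals contribute $o(1)$, by bounded convergence.

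The interval around 0 contributes $\rho((k-\mu)/s)$, up to an error that tends to zero, uniformly in $k$, when we pass to the limit and then let $B\to\infty$. Since $\eta$ is arbitrary, (b) follows. □

## 3 Applications

### 3.1 Polynomials

Let the $X_j$ be real, with mean 0, variance 1 and $\mathbb EX_j^4\le B$. Let $\mathbb T$ be a polynomial of degree $d$ in these variables. For $|A|=d$, let $a_A$ be the coefficient of $\prod_{j\in A}X_j$. Write $a$ for the corresponding symmetric array, and assume $s^2=\sum a_A^2>0$.

**Corollary 3.1.** *For every $K\ge1$,*

$$Q(\mathbb T/s,\lambda)\le c(d,K,B)\Big(\lambda+s^{-3}\sum_A|a_A|^3+(\|a\|_{\rm op}/s)^K\Big).$$

*In particular, suppose that exactly $m$ of the $a_A$ are non-zero, all with modulus in $[1,B]$. If each variable occurs in at most $m^{1/2-\alpha}$ of these monomials, where $\alpha>0$, then*

$$Q(\mathbb T,1)\le c(d,\alpha,B)\,m^{-1/2}.$$

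The second statement is false for $\alpha=0$. Let $k$ be even. Multiply a sum of $k$ random signs by a sum of $k$ disjoint products of $d-1$ further signs. Then $m=k^2$, each variable occurs $k$ times, and $\mathbb P(\mathbb T=0)$ has order $m^{-1/4}$.

*Proof of Corollary 3.1.* All other monomials involve fewer than $d$ variables, so they belong to $R$. Clearly $\beta\le cs^{-3}\sum|a_A|^3$.

In the expansion of $\mathbb E\operatorname{tr}(\mathbf T_S\mathbf T_S^\top)^2$, the product of the $X_j$ has expectation 1 unless some index belongs to all four monomials. By (H),

$$\mathbb E\operatorname{tr}(\mathbf T_S\mathbf T_S^\top)^2\le\operatorname{tr}(a_Sa_S^\top)^2+c\sum_j\|a_j\|^4\le c\|a\|_{\rm op}^2s^2 .$$

So $\delta^2\le c\|a\|_{\rm op}/s$, and Theorem 1.1 applies. In the special case, all absolute row and column sums of the $a_S$ are at most $cm^{1/2-\alpha}$. Hence $\|a\|_{\rm op}/s\le cm^{-\alpha}$, and we take $K\ge1/(2\alpha)$. □

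### 3.2 Incomplete U-statistics

Let the sample be i.i.d., and let $h$ be a fixed symmetric kernel of order $d$ with $\mathbb Eh^4<\infty$ and $\operatorname{var}h>0$. Assume that $h$ is completely degenerate, that is, its expectation over any one argument is constant. For a family $\mathcal D$ of $m$ subsets of size $d$, put

$$\mathbb T=\sum_{A\in\mathcal D}h(X_j:j\in A),\qquad \mu=m\,\mathbb Eh,\qquad s^2=m\operatorname{var}h .$$

For the limit laws of incomplete U-statistics, see Janson (1984).

**Corollary 3.2.** *Let $m\to\infty$. Suppose that each index lies in at most $D\le m^{1/2-\alpha}$ members of $\mathcal D$, for a fixed $\alpha>0$. Then*

$$Q(\mathbb T/s,\lambda)\le c\,(\lambda+m^{-1/2}),$$

*and the conclusion of Theorem 1.4(a) holds, with the standard normal density $\rho$, whenever $\lambda\to0$ and $\lambda\sqrt m\to\infty$.*

*Suppose in addition that $h$ is integer-valued, and that the values which its $d$-fold difference takes with positive probability have greatest common divisor 1. Then*

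$$\sup_k\big|s\,\mathbb P(\mathbb T=k)-\rho((k-\mu)/s)\big|\to0 .$$

For example, colour the vertices of a graph independently and uniformly with a fixed number of colours, at least three. The number of monochromatic edges then satisfies the local limit theorem, for any graphs with $m\to\infty$ edges and degrees at most $m^{1/2-\alpha}$. For the central limit theorem in this example, see Bhattacharya, Diaconis and Mukherjee (2017).

*Proof of Corollary 3.2.* We have $\beta\le cm^{-1/2}$. A quadruple of sets contributes to the fourth cumulant of $\mathbb T$ only if its intersection graph is connected and each set lies in the union of the other three. There are at most $cmD^2$ such quadruples. Hence $\kappa\le cm^{-2\alpha}$. By Proposition 1.2, $\gamma=O(1/s)$ for large $K$. The first two statements now follow from de Jong's theorem and Theorems 1.1 and 1.4(a).

For the last statement, choose greedily $k\ge m/(dD)^2$ members of $\mathcal D$ such that no member of $\mathcal D$ meets two of them. Condition on the observations outside these sets. Then $\mathbb T$ is a sum of $k$ independent terms, each equal to $h$ plus a statistic of lower order. Let $\tilde h$ be the $d$-fold difference of $h$. The first inequality in (10) gives

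$$|\mathbb E\,e\{\vartheta\mathbb T\}|\le\big(\mathbb E\,e\{\vartheta\tilde h\}\big)^{k/2^d}.$$

The right side tends to zero uniformly on compact subsets of $(0,2\pi)$. So $\mathbb E\,e\{2\pi l\mathbb T/q+x\mathbb S\}\to0$ for $0<l<q$ and all real $x$. This implies (6), and Theorem 1.4(b) applies. □

### 3.3 Pearson's statistic with many cells

Let $n\ge2$ observations be uniformly distributed over $k$ cells, with counts $\nu_1,\dots,\nu_k$. Pearson's statistic is $\chi^2=(k/n)\sum\nu_l^2-n$.

**Corollary 3.3.** *If $n^\alpha\le k\le n^{2-\alpha}$ for some $\alpha>0$, then*

$$Q(\chi^2/\sqrt{2k},\lambda)\le c(\alpha)\,(\lambda+\sqrt k/n).$$

The last term has the order of the lattice spacing, so it cannot be improved.

*Proof of Corollary 3.3.* We have $\chi^2=2k\mathbb T/n+k-n$ with $\mathbb T=\sum_{i<j}I\{X_i=X_j\}$. Here $T_{\{i,j\}}=I\{X_i=X_j\}-1/k$. So $s$ has order $n/\sqrt k$, and $\beta\le1/s$.

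Moreover, $\|\mathbf T\|_{\rm op}\le\max_l\nu_l+n/k+1$, and $\mathbb P(\max_l\nu_l\ge x)\le k\exp\{2n/k-x\}$. Hence

$$\delta\le c\,(n/k+\log n)/s\le c\,n^{-\alpha/3}.$$

Apply Theorem 1.1 with $K=3/\alpha$. □

## References

[1] I.B. Alberink, V. Bentkus, Bounds for the concentration of asymptotically normal statistics, 1999, *preprint*.

[2] V. Bentkus, F. Götze, Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces, 1997, *Probab. Theory Related Fields 109, p.367-416.*

[3] V. Bentkus, F. Götze, Optimal bounds in non-Gaussian limit theorems for U-statistics, 1999, *Ann. Probab. 27, p.454-521.*

[4] V. Bentkus, B.-Y. Jing, W. Zhou, On normal approximations to U-statistics, 2009, *Ann. Probab. 37, p.2174-2199.*

[5] B.B. Bhattacharya, P. Diaconis, S. Mukherjee, Universal limit theorems in graph coloring problems with connections to extremal combinatorics, 2017, *Ann. Appl. Probab. 27, p.337-394.*

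[6] A.P. Blozinski, Multivariate rearrangements and Banach function spaces with mixed norms, 1981, *Trans. Amer. Math. Soc. 263, p.149-167.*

[7] K.P. Costello, Bilinear and quadratic variants on the Littlewood–Offord problem, 2013, *Israel J. Math. 194, p.359-394.*

[8] C. Döbler, The Berry–Esseen bound in de Jong's CLT, 2023, *arXiv:2307.03189.*

[9] C. Döbler, G. Peccati, Quantitative de Jong theorems in any dimension, 2017, *Electron. J. Probab. 22, no. 2.*

[10] F. Götze, Asymptotic expansions for bivariate von Mises functionals, 1979, *Z. Wahrsch. verw. Gebiete 50, p.333-355.*

[11] A. Grebennikov, Optimal bound for the polynomial Littlewood–Offord problem, 2026, *arXiv:2610.08708.*

[12] R. Herry, D. Malicet, G. Poly, Superconvergence phenomenon in Wiener chaoses, 2024, *Ann. Probab. 52; arXiv:2303.02628.*

[13] S. Janson, The asymptotic distributions of incomplete U-statistics, 1984, *Z. Wahrsch. verw. Gebiete 66, p.495-505.*

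[14] B.-Y. Jing, Y. Liu, S. Wang, W. Zhou, Optimal normal approximation for symmetric statistics, 2026, *arXiv:2610.02724.*

[15] P. de Jong, A central limit theorem for generalized multilinear forms, 1990, *J. Multivariate Anal. 34, p.275-289.*

[16] M. Kwan, A. Sah, L. Sauermann, M. Sawhney, Anticoncentration in Ramsey graphs and a proof of the Erdős–McKay conjecture, 2023, *Forum Math. Pi 11, e21.*

[17] M. Kwan, L. Sauermann, Resolution of the quadratic Littlewood–Offord problem, 2023, *arXiv:2312.13826.*

[18] R. Latała, Estimates of moments and tails of Gaussian chaoses, 2006, *Ann. Probab. 34, p.2315-2331.*

[19] S. Lovett, The analytic rank of tensors and its applications, 2019, *Discrete Anal., no. 7.*

[20] R. Meka, O. Nguyen, V. Vu, Anti-concentration for polynomials of independent random variables, 2016, *Theory Comput. 12, no. 11.*

[21] D. Nualart, G. Peccati, Central limit theorems for sequences of multiple stochastic integrals, 2005, *Ann. Probab. 33, p.177-193.*

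[22] V.V. Petrov, *Limit Theorems of Probability Theory*, Clarendon Press, 1995, Oxford.

[23] A. Sah, M. Sawhney, Local limit theorems for subgraph counts, 2022, *J. London Math. Soc. 105, p.950-1011.*

[24] C. Stone, A local limit theorem for nonlattice multi-dimensional distribution functions, 1965, *Ann. Math. Statist. 36, p.546-551.*
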